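# When Is the Whole Lyapunov Spectrum of a Ginibre Product a Dyson Brownian Motion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov exponents of a product of $M$ independent complex $N\times N$ Ginibre matrices are known to behave locally like Dyson's Brownian motion started from equidistant points, with a diffusion time that varies along the spectrum. We ask whether one Brownian motion can describe all $N$ exponents at once. We compare their joint law, after a fixed unfolding, with the chiral Brownian motion started from $\frac12,\frac32,\dots,N-\frac12$ and stopped at time $1/(2M)$. For $N\to\infty$ and $M\gg(\log N)^3$ we prove that the total variation distance is
$$\operatorname{erf}\Big(\frac{\pi^2}{12\sqrt5}\,\frac{N}{M^{3/2}}\Big)+o(1).$$
In this range the two spectra are therefore indistinguishable precisely when $M\gg N^{2/3}$. This includes the entire transition from deterministic to chaotic statistics at $M\propto N$. For all $M\gg(\log N)^3$ the unfolded spectrum is also indistinguishable from a Muttalib–Borodin gas, which has only two-body interactions.

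## Introduction

There are two classical ways to let a random matrix evolve in time. Dyson added independent increments and obtained a Brownian motion (BM) of repelling eigenvalues [1]. Furstenberg and Kesten multiplied independent factors [2]. This is the natural rule for transfer matrices and linearised chaotic dynamics, and it leads to Lyapunov exponents.

Akemann, Burda and Kieburg found a link between the two [3]. Let $X_1,\dots,X_M$ be independent $N\times N$ Ginibre matrices, with independent complex Gaussian entries of variance one. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of
$$L=\frac1{2M}\log Y^\dagger Y,\qquad Y=X_M\cdots X_1 .$$
Near the $j$th exponent, the statistics pass from a picket fence to the sine kernel as $j/M$ grows. The interpolating bulk kernel is Johansson's kernel for Dyson's BM with equidistant initial positions [4]. Both [3] and its sequel [5] stress that this correspondence is only local. Indeed, the diffusion time and a shift of the fence must be fitted anew at each point of the spectrum.

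Is there a single BM that reproduces the whole spectrum, from the hard edge to the soft edge, and how many factors does it take? We measure agreement by the total variation distance $d(P,Q)=\sup_E|P(E)-Q(E)|$ between the joint laws of all $N$ levels. If it tends to zero, the two spectra can be coupled so that they coincide with probability tending to one.

Let us recall what is known. Local kernel limits for Ginibre products were proved in [6], and the largest exponents of more general invariant products were treated in [7]. Global linear statistics were studied in [8]. The exponents become jointly Gaussian when $M$ is sufficiently large compared with $N$ [9,10]. For BM on the group $GL(N,\mathbb C)$, whose factors are infinitesimally close to the identity, the relation to Dyson's BM is exact [11,12]. Klyachko related products of invariant matrices to sums, in general with non-Gaussian terms [13].

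At fixed $M$, Ginibre products share their macroscopic density and their family of hard edge kernels with the ensembles of Muttalib and Borodin [14–16]. To our knowledge, the full joint law has not been compared with either these ensembles or a BM in a regime where the exponents interact.

## Qualitative Discussion

This section motivates the two comparison models. Its heuristic estimates are not used in the proofs.

Put $b_j=j-\frac12$. For $1\ll j\ll M$, the level $e^{2\lambda_j}$ has mean close to $b_j$ and variance close to $b_j/M$ [3]. The Hermitian BM gives isolated levels equal widths, so it cannot produce this profile from a picket fence. However, the square root $e^{\lambda_j}$ has variance close to $1/(4M)$, whatever $j$ is. This suggests the squared singular values of
$$B=D+\frac{X}{\sqrt{2M}},\qquad D=\operatorname{diag}(\sqrt{b_1},\dots,\sqrt{b_N}),\tag{1}$$
where $X$ is one Ginibre matrix. They form the chiral version of Dyson's BM, also called the Laguerre process, at time $1/(2M)$.

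The first discrepancy is in the third cumulant of a level. It is about $2j/M^2$ for the product and $3j/(2M^2)$ for (1). Level repulsion converts this difference into a displacement of order $j/M^2$. Measured in units of the widths, the squared displacements add up to
$$\sum_{j\le N}\frac{(j/M^2)^2}{j/M}\sim\frac{N^2}{M^3}.$$
We thus expect a second critical scale $M\propto N^{2/3}$.

A Gamma variable has the correct third cumulant, which suggests an intermediate model. Let $T$ be lower triangular with independent entries, standard complex Gaussian below the diagonal, and
$$T_{jj}=\sqrt{\gamma_j},\qquad \gamma_j\sim\mathrm{Gamma}(\alpha_j),\qquad \alpha_j=Mj-\lfloor M/2\rfloor .\tag{2}$$
We first pass from $Y$ to $T$, and then from $T$ to $B$.

## Unfolding and Joint Densities

Let $\psi=(\log\Gamma)'$. Fix a $C^2$ function $U$ on $(0,\infty)$, independent of $N$ and $M$, with $U'>0$ and
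$$U(j)=b_j,\qquad U'(j)^2=b_j\psi'(j)\qquad(j=1,2,\dots).\tag{3}$$
We also require that $\omega(t)=U(t)-t+\frac12$ and its first two derivatives be $O(t^{-2})$ at infinity. For large $t$ one can take
$$\omega(t)=\Big(\sqrt{(t-\tfrac12)\psi'(t)}-1\Big)\frac{\sin 2\pi t}{2\pi},$$
and meet the finitely many remaining conditions by monotone interpolation. The unfolded exponents are
$$v_j=U(t_j),\qquad \psi(t_j)=2\lambda_j .$$
For large $t_j$ we have $v_j=e^{2\lambda_j}+O(1/t_j)$. This is thus the unfolding of [3], corrected to fit the positions and widths of the lowest levels.

We write $P$ for the law of $(v_1,\dots,v_N)$, and $Q_T$, $Q_B$ for the laws of the ordered eigenvalues of $TT^\dagger/M$ and $BB^\dagger$. Throughout,
$$\Lambda=1+\log(NM),\qquad \varepsilon=\Lambda^{3/2}/\sqrt M .$$
Constants $c$, $C$ and those implied by $\lesssim$ do not depend on $N$, $M$ or any index. We set $\Delta(z)=\prod_{i<k}(z_k-z_i)$ and $\Delta_0=\Delta(1,\dots,N)$.

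We use three known densities, all for ordered variables. First, the numbers $x_i=2M\lambda_i$ have density [17]
$$\frac{\det[e^{jx_i}]\,\det[(-\partial)^{k-1}W(x_i)]}{\Delta_0\prod_j\Gamma(j)^M},\qquad W(x)=\int_{1-i\infty}^{1+i\infty}\Gamma(s)^Me^{-sx}\frac{ds}{2\pi i},\tag{4}$$
where $i,j,k$ run from $1$ to $N$. Second, let $g_j$ be the density of $\gamma_j/M$. By Cheliotis [18, Theorem 4], $Q_T$ has the Muttalib–Borodin density
$$q(v)=\frac{\Delta(v)}{\Delta_0}\det[g_j(v_i)]=\frac{\Delta(v)}{\Delta_0}\prod_{i<k}\Big(1-\frac{v_i^M}{v_k^M}\Big)\prod_jg_j(v_j).\tag{5}$$
The same formula applies to every block of $T$ with consecutive indices. Third, for distinct $\beta_j>0$ the squared singular values of $\operatorname{diag}(\sqrt{\beta_j})+X$ have density [19,20]
$$\frac{\Delta(w)}{\Delta(\beta)}\det[K(\beta_j,w_i)],\qquad K(\beta,w)=e^{-\beta-w}I_0(2\sqrt{\beta w}).\tag{6}$$
Here $K(\beta,\cdot)$ is the density of $|\sqrt\beta+X_{11}|^2$.

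Both comparisons rely on one algebraic identity. For distinct nodes $z_1,\dots,z_N$ define the polynomials
$$\ell_{ii}(y)=\prod_{l\ne i}\Big(1+\frac y{z_i-z_l}\Big),\qquad \ell_{ik}(y)=\frac{y\,\ell_{ii}(y)}{y+z_i-z_k}\quad(k\ne i).$$
Up to conjugation by a diagonal matrix, $\ell_{ik}(y_i)$ is the $k$th Lagrange polynomial evaluated at $z_i+y_i$. Hence
$$\Delta(z+y)/\Delta(z)=\det[\ell_{ik}(y_i)].\tag{7}$$

## Two-Body Statistics

Our first main result removes the many-body interaction from (4).

**Theorem 1.** *For all $N$ and $M$, $\ d(P,Q_T)\le C\varepsilon$.*

We may assume that $\varepsilon$ is smaller than a suitable constant. In particular, $M$ is large.

*The weight.* Uniformly in the region $\Sigma=\{\operatorname{Re}t>0.6,\ |\operatorname{Im}t|<\operatorname{Re}t\}$,
$$W(M\psi(t))=\frac{\Gamma(t)^Me^{-Mt\psi(t)}}{\sqrt{2\pi M\psi'(t)}}\Big(1+O\Big(\frac1{M|t|}\Big)\Big).\tag{8}$$
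To see this, note that $\operatorname{Re}\psi'$ is bounded and harmonic for $\operatorname{Re}s\ge\frac12$. By the reflection formula, its value at $\frac12+iy$ is $\pi^2/(2\cosh^2\pi y)$. The Poisson integral then gives $\operatorname{Re}\psi'(s)\ge c\operatorname{Re}s/|s|^2$ for $\operatorname{Re}s\ge0.6$. Therefore $F(s)=\log\Gamma(s)-s\psi(t)$ satisfies
$$\operatorname{Re}[F(t+i\theta)-F(t)]\le-c\min(\theta^2/|t|,|\theta|).$$
Also $F^{(n)}=O(|t|^{1-n})$ for $n\ge2$ within distance $c|t|$ of $t$. Laplace's method on the vertical line through $t$, with large parameter $M|t|$, yields (8).

*The determinant.* With $x_i=M\psi(t_i)$, put
$$\Phi(t)=\det\big[(-\partial)^{k-1}W(x_i)/W(x_i)\big]\big/\Delta(t).$$
This function is holomorphic on $\Sigma^N$, because the numerator is holomorphic and antisymmetric.

**Lemma 1.** *If $|t_j-j|\le j/10$ for all $j$, then $|\Phi(t)-1|\lesssim\varepsilon^2$.*

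No separation of the $t_j$ is assumed. This lets us reach the strongly interacting regime $M\ll N$.

*Proof.* Differentiating (8) gives, for $|z-j|\le j/5$,
$$-\frac{W'}W(M\psi(z))=z-\frac1{2M}+O\Big(\frac1{Mj}\Big).$$
Let $|z-j|\le3j/20$, $x=M\psi(z)$ and $|r|\le160\Lambda$. Define $z(r)$ by $z'(r)=-1/(M\psi'(z(r)))$ and $z(0)=z$, so that $M\psi(z(r))=x-r$. Since $1/\psi'(z)=z-\frac12+O(1/j)$,
$$z(r)-\tfrac12=(z-\tfrac12)e^{-r/M}+O(|r|/(Mj)).$$
Integrate $-W'/W$ along this path and set $s=M(1-e^{-r/M})$. For $|s|\le80\Lambda$ we obtain
$$\frac{W(x-r)}{W(x)}=e^{r(M-1)/(2M)-s/2}\;e^{zs}\,\Theta_z(s),\qquad \Theta_z(0)=1,\quad\Theta_z(s)=1+O\Big(\frac{\Lambda^2}{Mj}\Big).\tag{9}$$

The numerator of $\Phi(z)$ is the Wronskian at $r=0$ of the functions (9) with $z=z_1,\dots,z_N$. Their common first factor equals one at the origin, and $ds/dr=1$ there. So we may drop that factor and differentiate in $s$ instead. By (7),
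$$\Phi(z)=\det\big[(\Theta_{z_i}(\partial)\ell_{ik})(0)\big].$$
Write $\Theta_{z_i}(s)=1+\sum_{n\ge1}\theta_{in}s^n$. The last matrix differs from the identity by entries whose absolute values sum to at most
$$\mathcal S=\sum_i\sum_{n\ge1}|\theta_{in}|\,(n+1)!\;e_n\big(\{|z_i-z_l|^{-1}\}_{l\ne i}\big),$$
where $e_n$ is the elementary symmetric polynomial. Hence $|\Phi(z)-1|\le e^{\mathcal S}-1\le\mathcal Se^{\mathcal S}$.

Now choose the $z_l$ independently and uniformly in the discs $|z_l-t_l|\le l/20$. For any fixed $z_i$ we have $\mathbb E|z_i-z_l|^{-1}\le40/l$. Thus $\mathbb E[n!\,e_n\mid z_i]\le(40\Lambda)^n$. Cauchy's estimate in (9) gives $|\theta_{in}|\lesssim(80\Lambda)^{-n}\Lambda^2/(Mi)$, and so $\mathbb E\mathcal S\lesssim\Lambda^3/M$.

Finally, $\log|\Phi-1|$ is subharmonic in each variable. Together with Jensen's inequality this gives
$$\log|\Phi(t)-1|\le\mathbb E\log|\Phi(z)-1|\le\log\mathbb E\mathcal S+\mathbb E\mathcal S.\qquad\square$$

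*The positions.* Put $\delta_j=16\big(\sqrt{j\Lambda/M}+j\Lambda/M\big)$. The ratio $\delta_j/j$ is uniformly small.

**Lemma 2.** *The event $\mathcal G=\{|v_j-b_j|\le\delta_j\text{ for all }j\}$ satisfies $Q_T(\mathcal G)\ge1-1/M$.*

*Proof.* Let $T_I$ be the block of $T$ indexed by an interval $I$. By interlacing, $Mv_j$ lies between the smallest squared singular value of $T_{[j,N]}$ and the largest one of $T_{[1,j]}$.

Independent Gamma variables with any shapes $\alpha$ satisfy $\mathbb E\Delta(\gamma)=\Delta(\alpha)$, since their moments are monic polynomials in the shapes. Therefore (5) gives
$$\mathbb E\operatorname{Tr}(T_IT_I^\dagger)^{M\eta}=\sum_{k\in I}\frac{\Gamma(\alpha_k+M\eta)}{\Gamma(\alpha_k)}\prod_{l\in I\setminus\{k\}}\Big(1+\frac\eta{k-l}\Big).$$
Each product is at most $e^{2|\eta|\Lambda}$ in modulus. Take $\eta=\delta_j/4$ for $I=[1,j]$ and $\eta=-\delta_j/4$ for $I=[j,N]$. As $\log(y-1)\le\psi(y)\le\log y$, the Gamma ratios are at most $(M(b_j\pm\delta_j/2))^{M\eta}$, respectively. Markov's inequality yields
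$$Q_T(|v_j-b_j|>\delta_j)\le2N\exp\Big(\frac{\delta_j\Lambda}2-\frac{M\delta_j^2}{16j}\Big)\le2Ne^{-8\Lambda}.$$
Now sum over $j$. $\square$

*Proof of Theorem 1.* On $\mathcal G$, the numbers $t_j=U^{-1}(v_j)$ satisfy $|t_j-j|\le C_0\delta_j$. By (4) and (5), the density $p$ of $P$ obeys
$$\log\frac pq=\log\Phi+\sum_{i<k}\log\frac{t_k-t_i}{v_k-v_i}+\sum_{i<k}\log\frac{1-e^{-d_{ik}}}{1-e^{-d'_{ik}}}+\sum_j\log\frac{f_j(t_j)}{U'(t_j)g_j(v_j)}.\tag{10}$$
Here $d_{ik}=M(\psi(t_k)-\psi(t_i))$, $d'_{ik}=M\log(v_k/v_i)$ and
$$f_j(t)=M\psi'(t)e^{Mj\psi(t)}W(M\psi(t))/\Gamma(j)^M.$$
Lemma 1 bounds the first term. For the others we use $\sum_j\delta_j/j^2\lesssim\varepsilon/\Lambda$.

A term of the first pair sum is $O(|\omega(t_k)-\omega(t_i)|/(t_k-t_i))$. For the second, $\psi'U/U'=e^{O(t^{-2})}$ implies $\log(d_{ik}/d'_{ik})=O(i^{-2})$. The derivative of $\log(1-e^{-d})$ with respect to $\log d$ is at most $e^{-d/2}$. So a term of the second sum is $O(i^{-2}e^{-cd_{ik}})$.

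Call a pair close if $k-i\le4C_0\delta_k$. For each $k$ there are at most $4C_0\delta_k$ such pairs, and each contributes $O(k^{-2})$. Their total is $O(\varepsilon)$.

For the other pairs, $t_k-t_i\ge(k-i)/2$. Since $|\omega(t_j)|\lesssim\delta_j/j^2$, they contribute $O(\Lambda\sum_j\delta_j/j^2)=O(\varepsilon)$ to the first sum. Since $d_{ik}\ge M\log(1+(k-i)/(4i))$, they contribute $O(\sum_i1/(Mi))=O(\varepsilon)$ to the second.

It remains to treat the one-body terms. Write $\alpha_j=Mb_j+\vartheta$ with $\vartheta\in\{0,\frac12\}$. Up to factors $1+O(1/(Mj))$, Eq. (8) and Stirling's formula give, with $v=U(t)$,
$$f_j(t)=\sqrt{\frac{M\psi'(t)}{2\pi}}\,e^{-M\int_j^t(s-j)\psi'(s)\,ds},\qquad g_j(v)=\sqrt{\frac M{2\pi v}}\Big(\frac v{b_j}\Big)^{\vartheta-\frac12}e^{-M\int_j^t(U-b_j)U'/U\,ds}.$$
The two integrands differ by $(s-j)\Xi_j(s)$, where
$$\Xi_j(s)=\psi'(s)-\frac{U(s)-b_j}{s-j}\,\frac{U'(s)}{U(s)} .$$
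By (3), $\Xi_j(j)=0$. The bounds on $\omega$ give $\Xi_j,\Xi_j'=O(j^{-3})$. The exponents thus differ in total by
$$O\Big(M\sum_j\frac{\delta_j^2\min(1,\delta_j)}{j^3}\Big)=O\Big(M\sum_j\frac{(j\Lambda/M)^{3/2}+(j\Lambda/M)^2}{j^3}\Big)=O(\varepsilon).$$
Likewise, $\log(\psi'U/U'^2)$ vanishes at $j$ and has derivative $O(j^{-2})$, so these prefactors contribute $O(\varepsilon)$.

What is left is a bounded multiple of $\sum_j\log(v_j/b_j)$. Taking the determinant of $T$, we see that under $Q_T$ this sum equals $\sum_j\log(\gamma_j/(Mb_j))$. Its mean and variance are $O(\Lambda/M)$. Consequently,
$$d(P,Q_T)=\mathbb E_{Q_T}(1-p/q)_+\le Q_T(\mathcal G^c)+\mathbb E_{Q_T}\big[|\log(p/q)|\,;\mathcal G\big]\lesssim\varepsilon.\qquad\square$$

## Brownian Statistics

Our second main result answers the question of the Introduction for $M\gg N^{2/3}$.

**Theorem 2.** *For all $N$ and $M$, $\ d(P,Q_B)\le C\,(\varepsilon+N/M^{3/2})$.*

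It suffices to compare $Q_T$ with $Q_B$. In this section we assume that $M$ is large and $N\le\kappa_0M^{3/2}$ with $\kappa_0$ fixed, so that $\Lambda\lesssim\log M$. Constants may depend on $\kappa_0$. For Theorem 2 it is enough to take $\kappa_0=1$.

The idea is to realise $Q_T$ as the same BM, started from a *signed* distribution of initial positions. The comparison then involves only the diagonal entries of the matrix. Such mixtures preserve the form (6), as in the transformation formulas for polynomial ensembles [21].

*A signed initial condition.* Rescale $w=2Mv$ and put $\beta_j=2Mb_j$, so that $|\beta_j-2\alpha_j|\le1$. Let $\mathcal M$ be the following Markov kernel. Given $w\in\mathbb R^N$, place $\sqrt{|w_j|}$ on the diagonal of a matrix, fill the other entries with independent standard complex Gaussians, and return the squared singular values. Phases on the diagonal can be absorbed into the rows. Hence $\mathcal M$ maps the density $\prod_jK(\beta_j,w_j)$ to (6).

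For an integer $\alpha\ge1$, define a signed measure on $(0,\infty)$ by means of a Laguerre polynomial,
$$\mu_\alpha(d\beta)=(-1)^{\alpha-1}L_{\alpha-1}(2\beta)e^{-\beta}d\beta,\qquad m_\alpha(\zeta)=\int e^{\zeta\beta}\mu_\alpha(d\beta)=\frac{(1+\zeta)^{\alpha-1}}{(1-\zeta)^\alpha}.$$
For small complex $\zeta$, let $h_{\alpha,\zeta}(w)=m_\alpha(\zeta)^{-1}\int e^{\zeta\beta}K(\beta,w)\mu_\alpha(d\beta)$. From $\int e^{sw}K(\beta,w)\,dw=e^{\beta s/(1-s)}/(1-s)$ we get
$$\int e^{sw}h_{\alpha,\zeta}(w)\,dw=\Big(1-\frac{\zeta}{1+\zeta}s\Big)^{\alpha-1}\Big(1-\frac{2-\zeta}{1-\zeta}s\Big)^{-\alpha}.\tag{11}$$
Thus $h_{\alpha,\zeta}$ has total mass one, and $h_{\alpha,0}$ is the density of twice a $\mathrm{Gamma}(\alpha)$ variable. The latter fact is the familiar Gaussian smoothing of an oscillator's Wigner function into its Husimi function [22]. Set
$$\rho(w)=\int\frac{\Delta(\beta')}{\Delta(\beta)}\prod_jK(\beta'_j,w_j)\,\mu_{\alpha_j}(d\beta'_j).\tag{12}$$
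By (6) and Fubini's theorem, $\mathcal M$ maps $\rho$ to $\Delta(w)\det[h_{\alpha_j,0}(w_i)]/\Delta(\beta)$. This is exactly $Q_T$ in the variable $w$. In particular, $\int\rho=1$.

We need a local limit theorem for one coordinate. For $|\beta-2\alpha|\le1$, express all densities in the variable $y=(w-\beta)/\sqrt{2\beta}$, and let $\varphi$ be the standard normal density.

**Lemma 3.** *For large $\alpha$ there is a probability density $\nu>0$ on $\mathbb R$ with the following properties. We have $\varphi/\nu\le1+Ce^{-c\alpha}$ everywhere, and $\varphi/\nu=1+O(e^{-c\alpha})$ for $|y|\le c\sqrt\alpha$. Moreover, in the norm of $L^2(\nu)$ and for $\alpha|\zeta|^4\le1$,*
$$\Big\|\frac{K(\beta,\cdot)}\nu-1\Big\|\lesssim\alpha^{-1/2},\qquad\Big\|\frac{h_{\alpha,\zeta}}\nu-1-\sqrt\alpha\,\zeta^2\,\frac{y\varphi}\nu\Big\|\lesssim\alpha^{-1/2}+|\zeta|+\alpha|\zeta|^4 .$$

*Proof.* Let $y_0=c_1\sqrt\alpha$ and $J(y)=2\int_{-y_0}^{y_0}e^{2xy-2x^2}dx$. Completing the square shows that $1/J\ge\varphi$, and that $J\varphi=1+O(e^{-y_0^2/2})$ for $|y|\le y_0$. For $|y|>y_0$ we have $J\ge e^{y_0|y|/4}$. So $1/J$ has integral $1+O(e^{-c\alpha})$. We let $\nu$ be its normalisation. The pointwise claims follow, and so does $\|\varphi/\nu-1\|^2\lesssim e^{-c\alpha}$.

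With $\hat f(S)=\int e^{Sy}f(y)\,dy$, Plancherel's theorem gives
$$\|f/\nu\|^2\lesssim\int_{-y_0}^{y_0}e^{-2x^2}\int_{\mathbb R}|\hat f(x+i\theta)|^2\,d\theta\,dx .\tag{13}$$
Take $f=h_{\alpha,\zeta}-(1+\xi y)\varphi$ with $\xi=\sqrt\alpha\,\zeta^2$. For $|S|\le c_2\sqrt\alpha$, expanding the logarithm of (11) gives
$$\hat h_{\alpha,\zeta}(S)=e^{S^2/2+\xi S+E(S)},\qquad|E(S)|\lesssim\alpha^{-1/2}(|S|+|S|^3)+|\zeta||S|^2 .$$
If $c_2$ is small, then $|\xi S|+|E|\le C+|S|^2/8$. Hence
$$|\hat f(S)|\lesssim(\alpha^{-1/2}+|\zeta|+|\xi|^2)(1+|S|^3)\,e^{\operatorname{Re}(S^2)/2+|S|^2/8},$$
and this region contributes the claimed amount to (13).

Choose $c_1$ sufficiently small compared with $c_2^2$. In the remaining region, $s=S/\sqrt{2\beta}$ lies close to the imaginary axis and away from zero. As $\zeta$ is small, the ratio of the two brackets in (11) then has modulus at most $1-c$. This outweighs the centring factor $e^{-\beta s}$, so $|\hat f|\lesssim e^{-c\alpha}/|s|$. That contribution is negligible.

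For $K(\beta,\cdot)$ the transform is $e^{\beta s^2/(1-s)}/(1-s)$, and the same two estimates hold with $\xi=\zeta=0$. $\square$

**Lemma 4.** *Let $Z$ be a square matrix with independent centred rows $Z_j$, and put $V=\sum_j\mathbb E\|Z_j\|^2$. Then*
$$\mathbb E|\det(1+Z)-1|^2\le e^V-1 .$$
*If, along a sequence, $V$ is bounded and $V_*=\max_j\mathbb E\|Z_j\|^2\to0$, then $\det(1+Z)-\prod_j(1+Z_{jj})\to0$ in $L^2$.*

*Proof.* Expand $\det(1+Z)=\sum_I\det Z_I$ in principal minors. Each minor is linear in each of its rows, so different minors are orthogonal in $L^2$. Hadamard's inequality gives $\mathbb E|\det Z_I|^2\le\prod_{j\in I}\mathbb E\|Z_j\|^2$. This proves the first claim.

The differences $\det Z_I-\prod_{j\in I}Z_{jj}$ are also orthogonal. Those with $|I|>n$ contribute at most $4\sum_{r>n}V^r/r!$ to the squared norm. For $|I|\le n$, expand over permutations other than the identity and apply the Cauchy–Schwarz inequality. With $\mathcal V_{jk}=\mathbb E|Z_{jk}|^2$, a cycle of length $r$ sums to at most $\operatorname{Tr}\mathcal V^r\le VV_*^{r-1}$. Each permutation has a cycle with $r\ge2$, so these terms tend to zero for fixed $n$. Now let $n\to\infty$. $\square$

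*Proof of Theorem 2.* We use (7) with the nodes $z_l=l$. Put
$$H_j=\sum_{l\ne j}\frac1{j-l},\qquad\text{so that}\quad|H_j|\le1+\Big|\log\frac j{N+1-j}\Big| .\tag{14}$$
Pairing the factors with $l=j\pm n$ gives $|\ell_{jj}(y)|\le e^{(\pi+|H_j|)|y|}$. Using the maximum principle near $y=k-j$, we deduce
$$|\ell_{jk}(y)|\lesssim\frac{e^{\tau_j|y|}}{1+|j-k|},\qquad\tau_j=C(1+|H_j|).$$
By (14), $\tau_j\lesssim\Lambda$ and $\sum_j\tau_j^4\lesssim N$. Cauchy's estimate gives $|\ell_{jk}^{(n)}(0)|\lesssim(e\tau_j)^n/(1+|j-k|)$. So the Borel transform $\tilde\ell_{jk}(z)=\sum_n\ell_{jk}^{(n)}(0)z^{-n-1}$ satisfies
$$\ell_{jk}(y)=\oint_{|z|=2e\tau_j}\tilde\ell_{jk}(z)e^{zy}\frac{dz}{2\pi i},\qquad\oint|\tilde\ell_{jk}(z)|\,|dz|\lesssim\frac1{1+|j-k|}.\tag{15}$$

Insert (7) and (15) into (12), with $(\beta'_j-\beta_j)/(2M)$ as the argument of $\ell_{jk}$. Write $\zeta=z/(2M)$ and $a_j(\zeta)=e^{-\zeta\beta_j}m_{\alpha_j}(\zeta)$. With the densities $\nu_j$ of Lemma 3 we find
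$$R:=\frac{\rho}{\prod_j\nu_j}=\det(A+Z),$$
$$A_{jk}=\oint\tilde\ell_{jk}\,a_j\frac{dz}{2\pi i},\qquad Z_{jk}=\oint\tilde\ell_{jk}\,a_j\Big(\frac{h_{\alpha_j,\zeta}}{\nu_j}(w_j)-1\Big)\frac{dz}{2\pi i}.\tag{16}$$
Under $\prod_j\nu_j$, the rows of $Z$ are independent and centred. Hence $\det A=\mathbb ER=1$, and $R=\det(1+ZA^{-1})$.

On the contours, $\alpha_j|\zeta|^4\lesssim N\Lambda^4/M^3$ is small, and
$$a_j=1+O(\alpha_j|\zeta|^3+|\zeta|)=1+O(\Lambda^3/\sqrt M).$$
As $\ell_{jk}(0)=\delta_{jk}$, Eq. (15) and Schur's test give $\|A-1\|\lesssim\Lambda^4/\sqrt M$, which is also small. Lemma 3 and $|\zeta|^2\le\alpha^{-1}+\alpha|\zeta|^4$ give
$$\mathbb E\|Z_j\|^2\lesssim\frac1{Mj}+\frac{j\tau_j^4}{M^3},\qquad\sum_j\mathbb E\|Z_j\|^2\lesssim\frac\Lambda M+\frac{N^2}{M^3}.\tag{17}$$
By Lemma 4, $\mathbb E|R-1|^2\lesssim\Lambda/M+N^2/M^3$.

Lemma 3 also shows that $\prod_jK(\beta_j,\cdot)$ and $\prod_j\nu_j$ are at distance $O((\sum_j1/\alpha_j)^{1/2})=O(\sqrt{\Lambda/M})$. Draw $w$ from $\prod_j\nu_j$, and then a spectrum from $\mathcal M$. Uniformly over all events $E$ determined by the spectrum,
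$$Q_T(E)-Q_B(E)=\mathbb E[(R-1)\mathbf 1_E]+O(\sqrt{\Lambda/M}).\tag{18}$$
The bound on $\mathbb E|R-1|^2$ and Theorem 1 complete the proof. $\square$

## Critical Statistics

Our third main result shows that the scale $N^{2/3}$ is sharp and gives the crossover.

**Theorem 3.** *Let $N\to\infty$ and $M/(\log N)^3\to\infty$. Then*
$$d(P,Q_B)=\operatorname{erf}\Big(\frac{\pi^2}{12\sqrt5}\,\frac N{M^{3/2}}\Big)+o(1).$$

*Proof.* By Theorem 1 we may replace $P$ by $Q_T$. Passing to subsequences, we assume $N/M^{3/2}\to\kappa\in[0,\infty]$. Theorem 2 covers $\kappa=0$.

*The likelihood ratio for $0<\kappa<\infty$.* Let $y_j=(w_j-\beta_j)/\sqrt{2\beta_j}$ and $\chi_j=y_j\varphi(y_j)/\nu_j(y_j)$. Insert Lemma 3 into (16), and use $a_j\to1$ and $\|A-1\|\to0$. This gives
$$\sum_j\mathbb E\big|(ZA^{-1})_{jj}-c_j\chi_j\big|^2\to0,\qquad c_j=\frac{\sqrt{\alpha_j}}{4M^2}\,\ell_{jj}''(0).\tag{19}$$
Indeed, the squared errors in Lemma 3 add up to $O(\Lambda/M+N\Lambda^2/M^2+N^3\Lambda^8/M^6)$.

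We have $\ell_{jj}''(0)=H_j^2-\sum_{l\ne j}(j-l)^{-2}$. When $j/N\to u\in(0,1)$, it follows that
$$\sqrt N\,c_j\to\frac\kappa4\sqrt u\,\Big(\log^2\frac u{1-u}-\frac{\pi^2}3\Big).\tag{20}$$
The bound (14) controls the two ends. Hence $\max_j|c_j|\to0$ and
$$\sum_jc_j^2\to\sigma^2=\frac{\kappa^2}{16}\int_0^1u\Big(\log^2\frac u{1-u}-\frac{\pi^2}3\Big)^2du=\frac{\pi^4\kappa^2}{90}.$$
Here we used the symmetry $u\leftrightarrow1-u$, and the second and fourth moments $\pi^2/3$ and $7\pi^4/15$ of the logistic law.

By Lemma 3, the $y_j$ are within $o(1)$ in total variation of independent standard normal variables. Moreover, $\chi_j=y_j(1+O(e^{-cM}))$ for all $j$ with probability tending to one. So $G=\sum_jc_jy_j$ is asymptotically $\mathcal N(0,\sigma^2)$.

By (17) and the second part of Lemma 4, we may replace $R$ by the product of the diagonal entries of $1+ZA^{-1}$. The errors in (19) are independent and centred. Expanding the logarithm of the product therefore gives
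$$R-e^{G-\sigma^2/2}\to0\quad\text{in probability}.$$
Since $R$ is bounded in $L^2$, both $\mathbb E(R-1)_+$ and $\mathbb E[(R-1)\mathbf 1_{G>\sigma^2/2}]$ converge to
$$\operatorname{erf}\Big(\frac\sigma{2\sqrt2}\Big)=\operatorname{erf}\Big(\frac{\pi^2\kappa}{12\sqrt5}\Big).$$
By (18), this is an upper bound for $\limsup d(Q_T,Q_B)$.

*The matching lower bound.* We must recover $G$ from the spectrum. In doing so we may take $w_j=|\sqrt{\beta_j}+X_{jj}|^2$ with $X$ as in (1), since this changes the joint law of $w$ and the spectrum by $o(1)$. Then $G-\sum_jc_j\sqrt2\operatorname{Re}X_{jj}\to0$ in $L^1$, because $\sum_j|c_j|/\sqrt{\beta_j}\to0$.

For a fixed real polynomial $f$, consider the spectral statistic
$$F_f=\frac{\kappa\sqrt M}4\Big(\operatorname{Tr}f(BB^\dagger/N)-\mathbb E\operatorname{Tr}f(BB^\dagger/N)\Big).$$
Its gradient in $X$ is a constant multiple of $f'(BB^\dagger/N)B/N$. The operator norm $\|B-D\|/\sqrt N$ is $O(M^{-1/2})$ in every $L^p$. So the gradient differs from its value at $X=0$ by $O(1/M)$ in mean squared Hilbert–Schmidt norm. The Gaussian Poincaré inequality then gives, in $L^2$,
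$$F_f=\frac\kappa{4\sqrt N}\sum_j\sqrt{b_j/N}\,f'(b_j/N)\,\sqrt2\operatorname{Re}X_{jj}+o(1).$$

Choose $f'$ close to $\log^2(u/(1-u))-\pi^2/3$ in $L^2(u\,du)$. By (20), the event $E=\{F_f>\sigma^2/2\}$ then differs from $\{G>\sigma^2/2\}$ by a set whose limiting probability is as small as we like. As $R$ is bounded in $L^2$, Eq. (18) gives the lower bound.

*The case $\kappa=\infty$.* Now the statistic $\sum_jv_j^2$ separates the two laws. The squared length of row $j$ of $T$ is a Gamma variable of shape $n_j=\alpha_j+j-1=(M+1)b_j+O(1)$. The scalar product of this row with any later row has mean square $n_j$. Hence
$$\mathbb E_{Q_T}\sum_jv_j^2=\frac1{M^2}\sum_j\big[n_j(n_j+1)+2(N-j)n_j\big]=\sum_jb_j^2+\frac{N^3}M+\frac{2N^3}{3M^2}+O\Big(\frac{N^2}M\Big).$$
Wick's rule gives
$$\mathbb E_{Q_B}\sum_jv_j^2=\sum_jb_j^2+\frac{N^3}M+\frac{N^3}{2M^2}.$$
The means differ by $(1+o(1))N^3/(6M^2)$.

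Realise $T_{jj}$ as the length of a standard Gaussian vector in $\mathbb C^{\alpha_j}$. In both models, the Poincaré inequality bounds the variance by $CM^{-1}\mathbb E\sum_jv_j^3\lesssim N^4/M$. The squared difference of the means exceeds this by a factor of order $N^2/M^3\to\infty$. Chebyshev's inequality gives $d(Q_T,Q_B)\to1$. $\square$

## Conclusions

For $M\gg N^{2/3}$, a product of $M$ complex Ginibre matrices and the sum (1) can be coupled so that all unfolded Lyapunov exponents equal the eigenvalues of $BB^\dagger$, with probability tending to one. The hard edge, the bulk and the soft edge of [3] are then parts of one BM, stopped at one time. The coupling also covers quantities that local kernel limits do not control, such as the smallest gap in the whole spectrum or the largest displacement from the fence.

The model offers a reading of the local shift found in [3]. In the chiral BM, the repulsion gives level $j$ an initial drift $2b_jH_j$. Multiplied by the time $1/(2M)$, this is approximately $ap\log[p/(1-p)]$, with $a=N/M$ and $p=j/N$. That is the logarithmic term in their shift.

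At $M\propto N^{2/3}$ the product becomes distinguishable from the sum, and linear statistics detect the difference with asymptotically optimal power. Below this scale the triangular model (2) remains valid as long as $M\gg(\log N)^3$.

Our threshold refers to the equidistant initial condition and the unfolding (3). We do not know how far it can be lowered by letting either of them depend on $M$ and $N$. Our results also leave open the range $M\lesssim(\log N)^3$, and they do not cover real or non-Gaussian factors.

## References

[1] F. J. Dyson, J. Math. Phys. **3** (1962) 1191.

[2] H. Furstenberg and H. Kesten, Ann. Math. Statist. **31** (1960) 457.

[3] G. Akemann, Z. Burda and M. Kieburg, EPL **126** (2019) 40001, arXiv:1809.05905.

[4] K. Johansson, Commun. Math. Phys. **252** (2004) 111.

[5] G. Akemann, Z. Burda and M. Kieburg, Phys. Rev. E **102** (2020) 052134, arXiv:2008.11470.

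[6] D.-Z. Liu, D. Wang and Y. Wang, Commun. Math. Phys. **399** (2023) 1811, arXiv:1810.00433.

[7] A. Ahn, *Extremal singular values of random matrix products and Brownian motion on GL(N,C)*, arXiv:2201.11809.

[8] V. Gorin and Y. Sun, Amer. J. Math. **144** (2022) 287.

[9] G. Akemann, Z. Burda and M. Kieburg, J. Phys. A **47** (2014) 395202, arXiv:1406.0803.

[10] B. Hanin and G. Paouris, Geom. Funct. Anal. **31** (2021) 268, arXiv:2005.08899.

[11] L. Jones and N. O'Connell, ALEA **2** (2006) 215.

[12] J. R. Ipsen and H. Schomerus, J. Phys. A **49** (2016) 385201.

[13] A. A. Klyachko, Linear Algebra Appl. **319** (2000) 37.

[14] K. A. Muttalib, J. Phys. A **28** (1995) L159; A. Borodin, Nucl. Phys. B **536** (1999) 704.

[15] A. B. J. Kuijlaars and D. Stivigny, Random Matrices Theory Appl. **3** (2014) 1450011, arXiv:1404.5802.

[16] P. J. Forrester and D. Wang, Electron. J. Probab. **22** (2017), no. 54.

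[17] G. Akemann, M. Kieburg and L. Wei, J. Phys. A **46** (2013) 275205.

[18] D. Cheliotis, Statist. Probab. Lett. **134** (2018) 36; theorem numbering as in arXiv:1404.4730.

[19] T. Guhr and T. Wettig, J. Math. Phys. **37** (1996) 6395.

[20] W. König and N. O'Connell, Electron. Commun. Probab. **6** (2001) 107.

[21] T. Claeys, A. B. J. Kuijlaars and D. Wang, Random Matrices Theory Appl. **4** (2015) 1550017.

[22] K. E. Cahill and R. J. Glauber, Phys. Rev. **177** (1969) 1882.
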